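# Heavy-Traffic Price of Anarchy of Task Allocation on Large Random Grids of Servers: The Plane Is the Critical Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A provider with many edge sites needs to know whether users can be left to choose their servers when the load ρ approaches 1. For one group of users and a fixed set of servers, the known answer is a formula for the price of anarchy (PoA) in which distances do not appear. We determine when this formula survives in a geographically extended network. Each site of a d-dimensional toroidal grid has its own users and its own M/G/1 server, and travel time is proportional to hop count. Site parameters are bounded and i.i.d., with a nondegenerate mismatch between demand and capacity. The grid has side at least $(1-\rho)^{-3}$, and a remote cloud absorbs exponentially rare overloads. For $d=1$ the formula fails: the PoA diverges like $1/(1-\rho)$, even with identical servers. For every $d\ge2$ the PoA converges to the distance-free formula. Convergence is polynomial for $d\ge3$. In the plane it is logarithmic, and the excess, averaged over loads on a logarithmic scale, has exact order $1/\sqrt{\log(1/(1-\rho))}$.

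## I. Introduction

Edge computing spreads capacity over many small sites. Local demand never matches local capacity exactly, so some tasks must travel. A central controller can simply send them. Selfish users travel only when the nearby queue has grown long enough to justify the trip. The value of central control depends on how long these queues become.

Mancuso, Castagno, Badia, Sereno and Ajmone Marsan [1] study this issue for one group of users facing servers at different distances. They find that distances shape the PoA at moderate loads but disappear near saturation. Write $\mu_j$ for the capacity of server $j$, and $\kappa_j=(1+\mathrm{CV}_j^2)/2$, where $\mathrm{CV}_j$ is the coefficient of variation of its service time. Their heavy-traffic limit is

$$\frac{\sum_j\kappa_j\,\sum_j\mu_j}{\big(\sum_j\sqrt{\kappa_j\mu_j}\big)^2}. \tag{1}$$

Distances vanish from (1) because, in a fixed network, queueing eventually dominates every travel time. In a large deployment with users everywhere, however, a higher load forces imbalances to be settled over longer distances.

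A heuristic shows what to expect. Let $\varepsilon=1-\rho$. A region of side $r$ has spare capacity $\varepsilon r^d$ and a random imbalance of order $r^{d/2}$. Capacity must therefore be pooled over distance $\varepsilon^{-2/d}$, and selfish users may need queues of that order to move so far. Ordinary queueing costs $1/\varepsilon$. The two scales coincide in the plane, so the heuristic gives no answer in the case of most practical interest.

We settle all dimensions for the i.i.d. grid model of Section III. Let $\eta_*$ be the value of (1) for a large sample of servers, and let $L=\log(1/\varepsilon)$.

First, on a ring the PoA has order $1/\varepsilon$, whereas $\eta_*$ is a constant.

Second, for $d\ge2$ the PoA tends to $\eta_*$, for every value of the delay per hop and uniformly over grids of side at least $\varepsilon^{-3}$. With identical servers, selfish allocation is then asymptotically optimal.

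Third, the plane is critical. The error is $O(\varepsilon^{1/2-1/d})$ for $d\ge3$, while for $d=2$ its logarithmic average over loads has exact order $L^{-1/2}$.

Section II reviews earlier work. Section III gives the model, the general estimates and the main theorem. Section IV proves the theorem in each dimension. Section V applies it to three scenarios, and Section VI concludes.

## II. Related Work

Bell and Stidham [2] compared selfish and optimal routing to parallel queues. Haviv and Roughgarden [3] and Wu and Starobinski [4] showed that the worst PoA of parallel M/M/1 servers is their number. Heavy-traffic formulas of type (1) appear in [4], in Stidham [5], who also treats some more general networks, and, with fixed delays, in [1]. The dependence of the PoA on demand in general routing games is studied in [6], [7]. These analyses keep the network fixed as the load varies. Our estimates hold uniformly as the network grows.

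Travel costs enter the selfish models of [8], [9], [10]. The closest is that of Paganini and Ferragut [10], who relate selfish choice among spatially distributed stations to optimal transport through Lagrange duality. We use a duality of the same kind. Skinner [11] studies the PoA on random lattices with congestible links. We know of no earlier result giving a dimension threshold for (1).

Our estimates for the optimum adapt the random matching theory of Ajtai, Komlós and Tusnády [12]. Kanoria [13] treats excess supply, and [14] develops the approach through the Poisson equation. The leading constant of the planar matching cost was recently obtained in [15]. Leading-order asymptotics do not suffice here. The equilibrium latency is the derivative of a transport-type value, and we must compare two quantities of order $\sqrt L$ with an additive error that tends to zero.

The heuristic of Section I is the Imry–Ma argument [16]. Binning profiles and then applying concentration is a standard technique for random-field problems; see [17]. The entropy inequality in Lemma 3 follows Russo and Zou [18]. The main new steps are the averaging construction in Lemma 3 and the topological argument in Lemma 6.

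## III. General Analysis

The sites form the torus $V=(\mathbb Z/N\mathbb Z)^d$, where $N$ is a power of two, and $n=N^d$. Nonatomic users at site $v$ generate Poisson traffic of rate $\lambda_v=\rho a_v$. The server at $v$ is an M/G/1 queue, whose mean sojourn time at load $x$ is

$$\ell_v(x)=\frac{1-\kappa_v}{\mu_v}+\frac{\kappa_v}{\mu_v-x},\qquad 0\le x<\mu_v. \tag{2}$$

A task from $v$ served at $v'$ has latency $\delta\,\mathrm{dist}(v,v')+\ell_{v'}(x_{v'})$. Here dist is the hop count and $\delta>0$ is the two-way delay per hop. As in [1], both the users and the controller choose routing probabilities without observing queue lengths.

A cloud of unlimited capacity is available at latency $\delta R$, where $R=dN$. It keeps expectations finite when total demand happens to exceed total capacity.

The triples $(a_v,\mu_v,\kappa_v)$ are i.i.d. with values in a compact subset of $(0,\infty)^3$. The coordinates of a triple may be dependent. We normalize $\mathbb Ea_v=\mathbb E\mu_v=1$, so that $\rho$ is the load. We assume that the mismatch $\xi_v=a_v-\mu_v$ has variance $\sigma^2>0$. Put

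$$\bar\kappa=\mathbb E\kappa_v,\qquad S=\mathbb E\sqrt{\kappa_v\mu_v},\qquad \eta_*=\bar\kappa/S^2 .$$

By the law of large numbers, $\eta_*$ is the limit of (1) as the number of servers grows.

Let $T^\star$ and $T^\dagger$ be the total latency, divided by $n$, at the optimum and at the Nash equilibrium point (NEP). The mean latencies and the PoA are

$$U^\star=\mathbb ET^\star/\rho,\qquad \alpha=\mathbb ET^\dagger/\rho,\qquad \eta(\rho)=\alpha/U^\star .$$

Corollary 2 treats the ratio $T^\dagger/T^\star$ of a single realization.

**Conventions.** Positive constants $c,C$ depend only on $d$, $\delta$ and the law of the triple. The symbol $\asymp$ means equality up to such constants. Unless stated otherwise, $\varepsilon=1-\rho$ is small enough in terms of these data, and $N\ge\varepsilon^{-3}$.

We write $\langle f,w\rangle=n^{-1}\sum_vf_vw_v$ and normalize the norms $\|\cdot\|_p$ in the same way. A function is *Lipschitz* if its increment $\nabla_e$ across each edge $e$ is at most 1 in absolute value. Side lengths are powers of two. The torus is tiled by *$s$-cubes* of side $s$, and $P_s$ replaces a function by its average on each of them. Maximizers are chosen measurably.

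The cloud is almost never used. By Hoeffding's inequality, $\langle\mu-\lambda,1\rangle\ge\varepsilon/2$ with probability at least $1-e^{-c\varepsilon^2n}$. On that event, under any allocation, some server has spare capacity at least $\varepsilon/2$. Its latency and marginal latency are at most $C\varepsilon^{-2}<\delta R/2$, and it lies within $R/2$ hops of every site. Hence neither the NEP nor the optimum uses the cloud.

### A. Fluctuations of demand

Let $\Psi(M)$ equal $\sqrt{2+M}$ for $d=1$, $\sqrt{\log(2+M)}$ for $d=2$, and $1$ for $d\ge3$.

**Lemma 1.** *(a) Let $r\le s\le N$. Let $\zeta$ be a centered field whose sums over the $r$-cubes are uncorrelated, each with variance $\nu^2r^d$. Then*

$$\mathbb E\sup_w|\langle(P_r-P_s)\zeta,w\rangle|\le C\nu\Big(\sum_{r<t\le s}t^{2-d}\Big)^{1/2},$$

*where $t$ runs over powers of two and $w$ over Lipschitz functions. The same bound holds on a single $s$-cube, with normalization $s^{-d}$.*

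*(b) Let $\zeta$ be i.i.d., centered and bounded by $C$. Let $w$ be any random Lipschitz function with $0\le w\le R$, and put $M=\mathbb E\langle1,w\rangle$. Then*

$$\mathbb E|\langle P_s\zeta,w\rangle|\le CM^{3/4}s^{1/4-d/2}.$$

*(c) Under the hypotheses of (b), $\mathbb E|\langle\zeta,w\rangle|\le C\Psi(M)$.*

*Proof.* (a) Expand $(P_r-P_s)\zeta=\sum_\chi\zeta_\chi\chi$ in the tensor Haar basis. Each $\chi$ takes values $\pm t^{-d/2}$ on one $t$-cube, with $r<t\le s$. The coefficients are uncorrelated and have variance $\nu^2$.

Each $\chi$ sums to zero along all lines in some coordinate direction. Summation by parts therefore gives a flow $f^\chi$ inside its cube, with $|f^\chi_e|\le t^{1-d/2}$ and $\sum_v\chi_vw_v=\sum_ef_e^\chi\nabla_ew$. An edge meets fewer than $2^d$ such flows at each scale. Thus $f=\sum_\chi\zeta_\chi f^\chi$ satisfies $\mathbb Ef_e^2\le C\nu^2\sum_t t^{2-d}$. The supremum is at most $n^{-1}\sum_e|f_e|$, which proves the bound. The construction stays within $s$-cubes, so it also applies to a single one.

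(b) Write $\langle P_s\zeta,w\rangle=\sum_{s\le t\le N}\langle P_t\zeta,w^{(t)}\rangle$, where $w^{(t)}=(P_t-P_{2t})w$ for $t<N$ and $w^{(N)}=P_Nw$. We have

$$|w^{(t)}|\le Ct,\qquad \mathbb E\|w^{(t)}\|_1\le2M,\qquad \mathbb E\|P_t\zeta\|_4^4\le Ct^{-2d}.$$

Hölder's inequality with exponents $4$ and $4/3$ bounds the expected absolute value of the term at scale $t$ by $Ct^{-d/2}(t^{1/3}M)^{3/4}$. Sum over $t$.

(c) Add (a) with $r=1$ to (b), choosing $s\asymp1+M$ with $s\le N$. ∎

### B. Optimal load allocation

**Theorem 1.** *In every dimension, $U^\star\asymp1/\varepsilon$. For $d\ge2$, $U^\star=S^2/\varepsilon+O(\sqrt L)$.*

*Proof.* By (2), $x\ell_v(x)=\kappa_v\mu_v/(\mu_v-x)+O(1)$.

For the lower bound, let $\gamma=S^2/\varepsilon^2\le\delta R$. Then $x\ell_v(x)+\gamma(\mu_v-x)\ge2\sqrt{\gamma\kappa_v\mu_v}-C$, and each unit of cloud traffic costs at least $\gamma$. Summing over sites gives

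$$T^\star\ge2\sqrt\gamma\,\langle\sqrt{\kappa\mu},1\rangle-\gamma\langle\mu-\lambda,1\rangle-C. \tag{3}$$

The right side has expectation $S^2/\varepsilon-C$.

For the upper bound, fix $0<\theta\le1/2$ and cap the load of server $v$ at

$$b_v=\mu_v-(1-\theta)\varepsilon\sqrt{\kappa_v\mu_v}/S.$$

The expected cost of sojourn times per site is then at most $S^2/((1-\theta)\varepsilon)+C$.

By linear programming duality, the least travel cost per site under these caps, including the cloud, is $\delta(\langle\lambda,p\rangle-\langle b,q\rangle)$ for some $q\ge0$ and some $p$ with

$$p_v\le w_v:=\min\{R,\ \min_{v'}(\mathrm{dist}(v,v')+q_{v'})\}.$$

The function $w$ is Lipschitz, with $0\le w\le R$ and $w\le q$. So this cost is at most $\delta\langle\lambda-b,w\rangle$. The field $\lambda-b$ is bounded and i.i.d. with mean $-\theta\varepsilon$. By Lemma 1(c), the expected travel cost is at most

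$$\delta\sup_{M\ge0}\,(C\Psi(M)-\theta\varepsilon M).$$

For $d=1$ take $\theta=1/2$, which gives $O(1/\varepsilon)$. For $d\ge2$ take $\theta=\varepsilon$, which gives $O(\sqrt L)$. Division by $\rho$ changes the result by $O(1)$. ∎

### C. The Nash equilibrium point

The NEPs are the minimizers of the potential [19]

$$\Phi=\frac1n\Big(\text{total travel and cloud latency}+\sum_v\int_0^{x_v}\ell_v\Big).$$

By strict convexity, the equilibrium loads $x_v$ are unique. So is the latency of the users at $v$,

$$\phi_v=\min\{\delta R,\ \min_{v'}(\delta\,\mathrm{dist}(v,v')+\ell_{v'}(x_{v'}))\}.$$

The function $u=\phi/\delta$ is Lipschitz with values in $[0,R]$. By uniqueness, the joint law of $u$ and the site parameters is translation invariant. Put $m=\mathbb E\phi_v$, and note that $\alpha=\mathbb E\langle a,\phi\rangle\asymp m$.

Define

$$G_v(t)=\min_{0\le x<\mu_v}\Big\{(\mu_v-x)t+\int_0^x\ell_v\Big\},\qquad J(\varphi)=\langle\xi-\varepsilon a,\varphi\rangle+\frac1n\sum_vG_v(\varphi_v).$$

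We claim that

$$\min\Phi=J(\phi)=\max\{J(\varphi):\ \varphi/\delta\text{ Lipschitz},\ 0\le\varphi\le\delta R\}. \tag{4}$$

For any such $\varphi$ and any allocation, the travel and cloud latency is at least $\sum_v(\lambda_v-x_v)\varphi_v$. Since $\lambda-\mu=\xi-\varepsilon a$, this gives $\Phi\ge J(\varphi)$.

Now take a NEP and $\varphi=\phi$. If traffic goes from $v$ to $v'$, then $\phi_{v'}=\ell_{v'}(x_{v'})$ and $\phi_v-\phi_{v'}=\delta\,\mathrm{dist}(v,v')$. If $v$ uses the cloud, then $\phi_v=\delta R$. If $x_v=0$, then $\phi_v\le\ell_v(0)$. Every inequality above is therefore an equality, and (4) follows.

Let $F(\varepsilon)=\mathbb E\min\Phi$. Identity (4) holds at all loads. It shows that $F$ is convex with subgradient $-\alpha$, and clearly $F(1)=0$. Hence $\alpha$ is nondecreasing in $\rho$, and

$$F(\varepsilon)=\int_\varepsilon^1\alpha(1-t)\,dt. \tag{5}$$

### D. Properties

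Set $m_0=\bar\kappa/\varepsilon$ and $y=m/m_0$. The distance-free prediction is $y\to1$. We test it using

$$A(h)=\mathbb E\max\{\langle\xi,w\rangle:\ w\text{ Lipschitz},\ \|w\|_\infty\le h\}\ge0.$$

**Lemma 2.** *We have $c/\varepsilon\le m\le C/\varepsilon^2$ and $|\alpha-m|\le C\Psi(m)$. There is a real number $K$, depending only on the law of the triple, such that for $1\le h\le m_0/(2\delta)$,*

$$F(\varepsilon)\le\delta\,\mathbb E\langle\xi,u\rangle-\varepsilon m+\bar\kappa\log m+K+C\varepsilon\Psi(m), \tag{6}$$

$$F(\varepsilon)\ge\delta A(h)-\bar\kappa+\bar\kappa\log m_0+K-C\varepsilon h. \tag{7}$$

*Consequently,*

$$0\le\bar\kappa\,(y-1-\log y)\le\delta\big(\mathbb E\langle\xi,u\rangle-A(h)\big)+C\varepsilon\big(h+\Psi(m)\big). \tag{8}$$

*Proof.* Theorem 1 and $m\asymp\alpha\ge U^\star$ give $m\ge c/\varepsilon$. Lemma 1(c) with $\zeta=a-1$ gives $|\alpha-m|\le C\Psi(m)$.

Put $K_v=1+\kappa_v\log(\mu_v/\kappa_v)$ and $K=\mathbb EK_v$. Choosing $x=\mu_v-\kappa_v/m$ in the definition of $G_v$ gives

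$$G_v(t)\le K_v+\kappa_v\log m+\kappa_v(t/m-1)+C/m.$$

Insert this in $J(\phi)$. By Lemma 1(c),

$$\mathbb E\langle\kappa,\phi/m-1\rangle=\mathbb E\langle\kappa-\bar\kappa,\phi\rangle/m=O(\varepsilon\Psi(m)).$$

This proves (6). Since $F\ge0$, inequality (6) and Lemma 1(c) give $\varepsilon m\le C\sqrt m$, so $m\le C/\varepsilon^2$.

For $t\ge1/\mu_v$, direct minimization gives $G_v(t)=K_v+\kappa_v\log(t-(1-\kappa_v)/\mu_v)$. Let $w$ attain the maximum in $A(h)$, and use $\varphi=m_0+\delta w$ in (4). Then $G_v(\varphi_v)\ge K_v+\kappa_v\log m_0-C\varepsilon h$, and (7) follows. Comparing (6) and (7) gives (8). ∎

For $d\ge2$, Theorem 1 and Lemma 2 give

$$\eta=\eta_*\,y\,\big(1+O(\varepsilon\sqrt L)\big). \tag{9}$$

By (8), it remains to replace $u$ by a function of height $o(1/\varepsilon)$ while losing only $o(1)$ of its correlation with $\xi$. The next lemma does so when $u$ varies slowly.

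We use the following concentration inequality [20, Sec. 6.6]. If $Z$ is a convex function of the independent bounded variables $\xi_v$, with Euclidean Lipschitz constant $\Lambda$, then

$$\mathbb E\,e^{t(Z-\mathbb EZ)}\le e^{Ct^2\Lambda^2}\qquad(t\ge0). \tag{10}$$

**Lemma 3.** *Let $d\ge2$ and $k\le s\le N$. Suppose that the oscillation of $u$ on an $s$-cube exceeds $k$ with probability at most $(k/s)^d$. Then*

$$\mathbb E\langle\xi,u\rangle\le A\big(2(d+1)k\big)+\mathbb E\langle P_s\xi,u\rangle+Cks^{-d/2}\sqrt{\log(2s/k)}.$$

*Proof.* Put $h=(d+1)k$. Call an $s$-cube *rough* if $u$ oscillates by more than $k$ on it. Split the rough cubes into $k$-cubes and leave the others whole. On each resulting piece, let $B$ be the value of $k\lfloor u/k\rfloor$ at the first corner of the piece. Then $\|u-B\|_\infty\le h$.

The profile $B$ is determined by the following data:

- its value at the origin, with at most $dN/k+1$ options;
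- its increments along a spanning tree of the $s$-cubes, with at most $2s/k+1$ options each;
- the set of rough cubes;
- its increments along a spanning tree of the $k$-cubes of each rough cube, with three options each.

A rough cube contains $(s/k)^d$ pieces. By the hypothesis, the entropy of $B$ is therefore $H\le Cns^{-d}\log(2s/k)$.

For each $b$ with $p_b=\mathbb P(B=b)>0$, define

$$Z_b=\max\{\langle\xi,w-P_sb\rangle:\ w\text{ Lipschitz},\ \|w-b\|_\infty\le h\},\qquad z_b=\mathbb EZ_b.$$

This is a convex function of $\xi$ with Lipschitz constant $\Lambda_b=n^{-1/2}(h+\|b-P_sb\|_2)$. The function $B-P_sB$ vanishes outside the rough cubes and is $O(s)$ on them. Since $d\ge2$, it follows that $\mathbb E\Lambda_B^2\le Ck^2/n$.

By (10),

$$\mathbb E\big[p_B\,e^{t(Z_B-z_B)-Ct^2\Lambda_B^2}\big]\le\sum_bp_b=1.$$

Jensen's inequality gives $t\,\mathbb E(Z_B-z_B)\le H+Ct^2\mathbb E\Lambda_B^2$. Optimizing $t$,

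$$\mathbb E(Z_B-z_B)\le Cks^{-d/2}\sqrt{\log(2s/k)}.$$

Let $w_b(\xi)$ attain $Z_b$. We average these maximizers with the deterministic weights $p_b$:

$$w=\sum_bp_bw_b(\xi)-m/\delta.$$

This function is Lipschitz. The sum is within $h$ of $\mathbb EB$, which is within $h$ of the constant function $\mathbb Eu=m/\delta$. Thus $\|w\|_\infty\le2h$. Since $\xi$ is centered,

$$\mathbb Ez_B=\mathbb E\langle\xi,w\rangle\le A(2h).$$

Finally,

$$\langle\xi,u\rangle\le Z_B+\langle P_s\xi,B\rangle\le Z_B+\langle P_s\xi,u\rangle+h\|P_s\xi\|_1,$$

and $\mathbb E\|P_s\xi\|_1\le\sigma s^{-d/2}$. Take expectations. ∎

### E. Price of anarchy

**Theorem 2.** *In the model above, for all sufficiently small $\varepsilon=1-\rho$ and all powers of two $N\ge\varepsilon^{-3}$, the following hold, with $L=\log(1/\varepsilon)$.*

*(i) If $d=1$, then $\eta(\rho)\asymp1/\varepsilon$.*

*(ii) If $d=2$, then $|\eta(\rho)-\eta_*|\le CL^{-1/300}$, and*

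$$\frac1L\int_\varepsilon^1\big(\eta(1-t)-\eta_*\big)\frac{dt}{t}\asymp\frac1{\sqrt L}.$$

*(iii) If $d\ge3$, then $|\eta(\rho)-\eta_*|\le C\varepsilon^{1/2-1/d}$.*

The proof occupies Section IV. We first record two consequences.

**Corollary 1.** *The worst PoA over the loads $0<\rho\le1-N^{-1/3}$ stays bounded as $N\to\infty$ if and only if $d\ge2$.*

*Proof.* Theorem 2 covers all loads above a fixed $\rho_0<1$. Below $\rho_0$ we have $\alpha(\rho)\le\alpha(\rho_0)\le C$ and $U^\star\ge c$. ∎

**Corollary 2.** *If $d\ge2$, then $T^\dagger/T^\star\to\eta_*$ in probability as $\varepsilon\to0$ with $N\ge\varepsilon^{-3}$.*

*Proof.* By Theorems 1 and 2, the means of $\varepsilon T^\star$ and $\varepsilon T^\dagger$ tend to $S^2$ and $\bar\kappa$. Both variables are nonnegative, so matching lower bounds in probability suffice.

We have $\langle\mu-\lambda,1\rangle=\varepsilon(1+o(1))$ in probability, so (3) gives the bound for $T^\star$. At the NEP, $\kappa_v\le(\mu_v-x_v)(\phi_v+C)$ for every $v$. When the cloud is unused, the Cauchy–Schwarz inequality then gives

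$$\langle\kappa,1\rangle^2\le\langle\mu-\lambda,1\rangle\,\langle\kappa,\phi+C\rangle.$$

By Lemma 1(c), $\mathbb E|\langle\kappa-\bar\kappa a,\phi\rangle|\le C\sqrt L$. Hence $\varepsilon T^\dagger=\varepsilon\rho\langle a,\phi\rangle\ge\bar\kappa-o(1)$ in probability. ∎

## IV. Special Cases

### A. The ring

*Proof of Theorem 2(i).* Tile the ring by intervals of length $2h$. On each interval place a tent of height $h$, with the sign that makes its inner product with $\xi$ nonnegative. Before the sign is chosen, this inner product has variance $\asymp h^3$ and fourth moment $O(h^6)$. Its expected absolute value is thus at least $ch^{3/2}$.

The resulting Lipschitz function $w$ has $\mathbb E\langle\xi,w\rangle\ge c\sqrt h$. Use $\varphi=\delta(h+w)$ in (4). Since $G_v\ge0$ on $[0,\infty)$,

$$F(\varepsilon)\ge\delta(c\sqrt h-2\varepsilon h).$$

Taking $h$ to be a small multiple of $\varepsilon^{-2}$ gives $F\ge c/\varepsilon$. On the other hand, (6) and Lemma 1(c) give $F\le C\sqrt m$. Together with Lemma 2, this yields $\alpha\asymp m\asymp\varepsilon^{-2}$. Divide by $U^\star\asymp1/\varepsilon$. ∎

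### B. Three or more dimensions

*Proof of Theorem 2(iii).* Apply Lemma 3 with $k=s\asymp\varepsilon^{-2/d}$, for which its hypothesis is trivial. By Lemma 1(a),

$$\mathbb E\langle P_s\xi,u\rangle\le Cs^{1-d/2}+R\sigma N^{-d/2}\le Cs^{1-d/2}.$$

Inequality (8) with $h=2(d+1)s$ now gives

$$y-1-\log y\le C(s^{1-d/2}+\varepsilon s)\le C\varepsilon^{1-2/d}.$$

Hence $|y-1|\le C\varepsilon^{1/2-1/d}$, and (9) completes the proof. ∎

### C. The plane

For $d=2$, the choice $k=s$ leaves an error of order one in Lemma 3. We need $k\ll s$, so we must show that the latency profile has vanishing slope at large scales.

Let $Q$ be a square of large side $s$, with free boundary. For a function $w$ on $Q$ with average $\bar w$, put

$$X(\zeta,w)=s^{-2}\sum_{v\in Q}\zeta_v(w_v-\bar w).$$

Let $g$ be a field of independent $\mathcal N(0,\sigma^2)$ variables, and let $W_s=\mathbb E\max_wX(g,w)$, the maximum being over Lipschitz $w$. By linear programming duality, there is a flow $f=f(g)$ on the edges of $Q$ such that

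$$X(g,w)=s^{-2}\sum_ef_e\nabla_ew\quad\text{for all }w,\qquad \max_wX(g,w)=s^{-2}\sum_e|f_e|. \tag{11}$$

Part (a) of the next lemma is a lattice form of the theorem of [12]. We include a short proof.

**Lemma 4.** *(a) $W_s\asymp\sqrt{\log s}$.*

*(b) For every nonempty deterministic set $\mathcal K$ of Lipschitz functions on $Q$,*

$$\Big|\mathbb E\sup_{w\in\mathcal K}X(\xi,w)-\mathbb E\sup_{w\in\mathcal K}X(g,w)\Big|\le C\sqrt{\log\log s}.$$

*Proof.* (a) The upper bound is Lemma 1(a). For the lower bound, identify sites with unit cells in $\mathbb R^2$. Spread each $f_e$ over the two cells of $e$, with a tent profile in the direction of $e$. This gives a vector field $\mathbf f$ with $\|\mathbf f\|_{L^1}\le\sum_e|f_e|$. Up to sign, its divergence is $g_v-\bar g$ on cell $v$ and zero outside $Q$.

The function

$$E(x)=\int\frac{x_1-z_1}{|x-z|^2}\,\mathrm{div}\,\mathbf f(z)\,dz$$

is a linear combination of second-order Riesz transforms of the components of $\mathbf f$. These transforms are of weak type $(1,1)$ [21]. Thus, for every $t>0$,

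$$t\cdot\mathrm{area}\{|E|>t\}\le C\sum_e|f_e|.$$

Fix $x$ in the concentric square of side $s/2$, and let $k_v$ be the integral of the kernel over cell $v$. Then $E(x)$ is a centered Gaussian variable with variance

$$\sigma^2\Big(\sum_vk_v^2-s^{-2}\big(\textstyle\sum_vk_v\big)^2\Big)\ge c\log s-C.$$

So for $t=\sqrt{\log s}$ the expected area is at least $cs^2$. Now use (11).

(b) Take $r\asymp\log s$. By Lemma 1(a), replacing $\xi$ by $P_r\xi$, or $g$ by $P_rg$, changes the expected supremum by $O(\sqrt{\log r})$.

By Skorokhod embedding, the sum of $\xi$ over an $r$-square, divided by $r$, can be written as $\beta_T$. Here $\beta$ is a Brownian motion and $T$ is a stopping time with mean $\sigma^2$ and variance $O(r^{-2})$. Hence

$$\mathbb E(\beta_T-\beta_{\sigma^2})^2=\mathbb E|T-\sigma^2|\le C/r.$$

Couple $P_r\xi$ and $P_rg$ in this way, independently across the $r$-squares. Lemma 1(a), applied to their difference, bounds the remaining error by $C\sqrt{(\log s)/r}\le C$. ∎

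Let $\tau\asymp(\log s)^{-1/4}$ be a power of $1/2$. Note that both $\tau\sqrt{\log s}$ and $\sqrt{\log\log s}$ are $O(1/\tau)$. For a Lipschitz function $b$ on $Q$, define the loss caused by staying near $b$:

$$\Delta(b)=W_s-\mathbb E\max\{X(g,w):\ w\text{ Lipschitz},\ \|w-b\|_\infty\le\tau s\}.$$

The deterministic function $\Delta$ is nonnegative, convex and even, and it is unchanged when a constant is added to $b$. In particular, $\Delta(0)\le\Delta(b)$.

**Lemma 5.** *(a) Every random Lipschitz function $w$ on $Q$, possibly dependent on $\xi$, satisfies*

$$\mathbb E\Delta(w)\le W_s-\mathbb EX(\xi,w)+C/\tau.$$

*(b) If $s\le N$, then $A(\tau s)\ge W_s-C/\tau$.*

*Proof.* (a) Normalize functions to vanish at the first corner of $Q$. With $k=\tau s/8$, classify them by the values of $\lfloor w/k\rfloor$ at the first corners of the $k$-squares. There are at most $3^{64/\tau^2}$ classes $\mathcal K_j$, each of diameter at most $5k\le\tau s$ in the supremum norm.

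Each $Z_j=\sup_{\mathcal K_j}X(\xi,\cdot)$ is convex and 2-Lipschitz in $\xi$. By (10), $\mathbb E\max_j(Z_j-\mathbb EZ_j)\le C/\tau$. For any $b\in\mathcal K_j$, Lemma 4(b) gives $\mathbb EZ_j\le W_s-\Delta(b)+C/\tau$. Apply these two bounds to the class that contains $w$.

(b) Apply (a) to the maximizer of $X(\xi,\cdot)$. With Lemma 4(b), this gives $\Delta(0)\le C/\tau$. By Lemma 4(b) again, there is a random Lipschitz function $w$ on $Q$ with $|w|\le\tau s$ and $\mathbb EX(\xi,w)\ge W_s-C/\tau$.

Obtain $w'$ by truncating $w_v$ to the interval $[-D_v,D_v]$, where $D_v$ is the distance from $v$ to the boundary sites of $Q$. Then $w'$ is Lipschitz and vanishes on the boundary. The difference $w-w'$ is 2-Lipschitz and bounded by $\tau s$. It is supported on at most $4/\tau$ squares of side $\tau s$.

On each of these squares, split $\xi$ into its average and the remainder. Lemma 1(a) then gives $\mathbb E|\sum_v\xi_v(w_v-w'_v)|\le C(\tau s)^2\sqrt{\log s}$. Also, $\mathbb E|\bar\xi\bar w|\le\sigma\tau$. Therefore

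$$s^{-2}\,\mathbb E\sum_{v\in Q}\xi_vw'_v\ge W_s-C/\tau-C\tau\sqrt{\log s}\ge W_s-C/\tau.$$

Performing this construction in every $s$-square of the torus gives an admissible function for $A(\tau s)$. ∎

The next lemma is the heart of the proof. If a tilted profile had small loss, its four rotations could be combined into a very large family of nearly optimal functions. That family would gain more from an independent perturbation of the noise than Gaussian scaling permits.

**Lemma 6.** *Suppose that a Lipschitz function $b$ on $Q$ is within $\tau s$ of an affine function with gradient $t\in[-1,1]^2$. Then*

$$|t|^4\le C\tau^4+\frac{C\,\Delta(b)}{\sqrt{\log s}}.$$

*Proof.* We may assume that $|t|\ge24\tau$. Place the center of $Q$ at the origin. Let $t_0,\dots,t_3$ be the rotations of $t$ by successive right angles. Let $w_j$ maximize $X(g,\cdot)$ among the Lipschitz functions within $2\tau s$ of $x\mapsto t_j\cdot x$.

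By (11), the deficit of a Lipschitz function $w$ is a sum of nonnegative edge terms:

$$D(w):=\max X(g,\cdot)-X(g,w)=s^{-2}\sum_e\big(|f_e|-f_e\nabla_ew\big).$$

By rotation invariance, $\mathbb ED(w_j)\le\Delta(b)$ for each $j$.

*Step 1: a family with small deficit.* Define $Y=(w_0-w_2,\ w_1-w_3):Q\to\mathbb R^2$. For each $\psi:\mathbb R^2\to\mathbb R$ that is 1-Lipschitz for the $\ell^1$ norm, put

$$w^\psi=\tfrac14\big(w_0+w_1+w_2+w_3+\psi\circ Y\big).$$

On each edge, $\nabla_e(\psi\circ Y)=\theta_1\nabla_eY_1+\theta_2\nabla_eY_2$ for some $\theta_1,\theta_2\in[-1,1]$. Hence $\nabla_ew^\psi$ is a convex combination of the four numbers $\nabla_ew_j$, with weights at most $1/2$. It follows that $w^\psi$ is Lipschitz and that, for all $\psi$ simultaneously,

$$D(w^\psi)\le\tfrac12\sum_jD(w_j). \tag{12}$$

*Step 2: the family is large.* Extend $Y$ by bilinear interpolation. It is within Euclidean distance $6\tau s$ of the linear map $Y_0(x)=2(t_0\cdot x,\ t_1\cdot x)$, which is a similarity of ratio $2|t|$. For $|z|\le|t|s/4$, the continuous map

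$$x\mapsto Y_0^{-1}\big(z+Y_0(x)-Y(x)\big)$$

sends the disc of radius $s/4$ into itself. By Brouwer's theorem, $Y$ takes the value $z$. Some site of $Q$ is therefore mapped within $\ell^1$ distance 8 of $z$.

Let $z$ range over an $r\times r$ grid of spacing 17 inside $\{|z|\le|t|s/4\}$, where $r\asymp|t|s$ is a power of two. Since $|t|\ge24\tau$ and $s$ is large, $r\ge\sqrt s$. We obtain sites $v_i$, indexed by $i\in\{1,\dots,r\}^2$, such that for $i\ne i'$,

$$|Y(v_i)-Y(v_{i'})|_1\ge17|i-i'|_1-16\ge|i-i'|_1.$$

In particular, these sites are distinct. A real 1-Lipschitz function on a subset of a metric space extends to the whole space. So every Lipschitz function on the $r\times r$ square has the form $i\mapsto\psi(Y(v_i))$.

Let $g'$ be an independent copy of $g$. Given $g$, condition on the orthogonal projection of $g'$ onto the zero-sum vectors supported on the sites $v_i$. The conditional mean of $g'$ is this projection. Jensen's inequality and Lemma 4(a) give

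$$\omega:=\mathbb E\sup_\psi X(g',\psi\circ Y)\ge(r/s)^2W_r\ge c|t|^2\sqrt{\log s}.$$

*Step 3: perturbing the noise.* For $\theta>0$, the field $g+\theta g'$ has the law of $\sqrt{1+\theta^2}\,g$. Test it against the functions $w^\psi$. By (12), and since $\mathbb EX(g',w_j)=0$,

$$\Big(1+\frac{\theta^2}2\Big)W_s\ge\mathbb E\sup_\psi X(g+\theta g',w^\psi)\ge W_s-2\Delta(b)+\frac{\theta\omega}4.$$

The choice $\theta=\omega/(4W_s)$ gives

$$\Delta(b)\ge\frac{\omega^2}{64W_s}\ge c|t|^4\sqrt{\log s}. \qquad ∎$$

We can now show that the equilibrium latency profile is flat.

**Lemma 7.** *For $d=2$ and all sites $v,v'$,*

$$\mathbb E|u_v-u_{v'}|\le CL^{-1/16}\,\mathrm{dist}(v,v')+CL^{-3/4}/\varepsilon.$$

*Proof.* Inequality (8) with $h=1$, Lemma 1(c) and the bound $m\le C/\varepsilon^2$ give $y\le C\sqrt L$. Thus $m\le C\sqrt L/\varepsilon$.

Choose $s\asymp1/(\varepsilon L)$, so that $\log s\asymp L$ and $\tau\asymp L^{-1/4}$. Let $Q$ be an $s$-square of the torus. By (8) with $h=\tau s$ and Lemma 5(b),

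$$\mathbb E\langle\xi,u\rangle\ge W_s-C/\tau.$$

Apply Lemma 1(a) between the scales $s$ and $s'\asymp\sqrt L/\varepsilon$, and Lemma 1(b) at scale $s'$. This gives $\mathbb E\langle P_s\xi,u\rangle\le C\sqrt{\log L}$. By translation invariance,

$$\mathbb EX(\xi,u|_Q)=\mathbb E\langle\xi-P_s\xi,u\rangle\ge W_s-C/\tau.$$

Lemma 5(a) now yields $\mathbb E\Delta(u|_Q)\le C/\tau$.

Let $p=8s/\tau\asymp L^{-3/4}/\varepsilon$, and let $\tilde u_v$ be the average of $u$ over $v+\{0,\dots,p-1\}^2$. Since $\Delta$ is convex and the law of $u$ is translation invariant, $\mathbb E\Delta(\tilde u|_Q)\le C/\tau$.

Each component of the discrete gradient of $\tilde u$ changes by at most $2/p$ per step. On $Q$, therefore, $\tilde u$ is within $8s^2/p=\tau s$ of an affine function whose gradient $t$ is the discrete gradient of $\tilde u$ at the first corner of $Q$. Applying Lemma 6 to each realization gives

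$$\mathbb E|t|^4\le C\tau^4+\frac{C}{\tau\sqrt L}\le CL^{-1/4}.$$

By translation invariance, $\mathbb E|\nabla_e\tilde u|\le CL^{-1/16}$ on every edge. Sum along a shortest path from $v$ to $v'$, and use $|u-\tilde u|\le2p$. ∎

*Proof of Theorem 2(ii).* Choose powers of two

$$q\asymp L^{1/64},\qquad k\asymp q^{-3/7}/\varepsilon,\qquad s=qk.$$

Divide an $s$-square into $64q^2$ squares of side $k/8$, and join their first corners by a spanning tree of neighboring pairs. Every site is within distance $k/4$ of one of these corners. If $u$ oscillates by more than $k$ on the $s$-square, its absolute increments along the tree must therefore sum to more than $k/2$.

By Lemma 7 and Markov's inequality, this has probability at most $Cq^2L^{-1/16}$. If $q$ is a small enough multiple of $L^{1/64}$, the probability is at most $q^{-2}=(k/s)^2$. So Lemma 3 applies.

Combining Lemma 3 with Lemma 1(b) and with (8) for $h=6k$, we obtain

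$$y-1-\log y\le C\Big[\Big(\frac{y}{\varepsilon s}\Big)^{3/4}+\frac{\sqrt{\log2q}}q+\varepsilon k+\varepsilon\sqrt L\Big]\le C(1+y^{3/4})\,q^{-3/7}.$$

Hence $y$ is bounded, and then $|y-1|\le Cq^{-3/14}\le CL^{-1/300}$. By (9), this proves the first claim.

For the second claim, (6) and Lemma 1(c) give $F(\varepsilon)\le\bar\kappa L+C\sqrt L$. Lemmas 4(a) and 5(b), on squares of side $\asymp1/(\varepsilon L)$, together with (7) give $F(\varepsilon)\ge\bar\kappa L+c\sqrt L$. By (5),

$$\int_\varepsilon^1\big(t\,\alpha(1-t)-\bar\kappa\big)\frac{dt}t=F(\varepsilon)-\bar\kappa L\asymp\sqrt L.$$

Every $t\ge\varepsilon$ satisfies $N\ge t^{-3}$. For $t$ below a fixed threshold, Theorem 1 and the first claim therefore give

$$\eta(1-t)=\frac{t\,\alpha(1-t)}{S^2}+O\big(t\sqrt{\log(1/t)}\big).$$

Above that threshold, both $\eta$ and $t\alpha$ are bounded, by monotonicity of $\alpha$ and $U^\star\ge c$. Replacing $t\alpha/S^2$ by $\eta$ thus changes the integral by $O(1)$. Divide by $L$. ∎

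## V. Performance in Three Scenarios

**Scenario 1: identical servers, uneven demand.** Let all servers be M/M/1 with $\mu_v=1$, and let the demands $a_v$ be i.i.d. and nonconstant. Then $\eta_*=1$, so (1) predicts that coordination brings no relative gain in heavy traffic. By Theorem 2, this is correct for $d\ge2$. On a ring, such as a chain of roadside sites, selfish latency has order $\varepsilon^{-2}$ and optimal latency has order $\varepsilon^{-1}$. This holds for every fixed positive hop delay and demand variance, however small.

**Scenario 2: even demand, two server sizes.** Let $a_v=1$, and let the servers be M/M/1 with capacity $1/2$ or $3/2$, each with probability $1/2$. For $d\ge2$ the PoA tends to $8-4\sqrt3\approx1.07$. On a ring it diverges, although the hardware and the demand are the same.

**Scenario 3: correlated sites.** Independence across sites cannot simply be dropped. In any dimension, let the triple depend only on the first coordinate, and let it be i.i.d. along that coordinate. A NEP of the ring, copied onto every parallel line, is a NEP of the torus. By convexity, the same holds for the optimum. The proof for the ring uses only $N\le R\le CN$, so again $\eta\asymp1/\varepsilon$.

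## VI. Conclusions

On large grids with bounded i.i.d. site parameters and nondegenerate mismatch, the distance-free heavy-traffic formula for the PoA is valid exactly when $d\ge2$. On a ring, central allocation improves latency by an unbounded factor. In the plane, the effect of distance on the PoA vanishes, but only logarithmically.

The results are asymptotic, and their constants depend on the hop delay and on the law of the parameters. The pointwise exponent $1/300$ is not optimized. We have proved the order $L^{-1/2}$ only on average over loads. We expect it to hold at every load close to 1, but have not proved this.

## References

[1] V. Mancuso, P. Castagno, L. Badia, M. Sereno, and M. Ajmone Marsan, "Optimal allocation of tasks and price of anarchy of distributed optimization in networked computing facilities," arXiv:2404.05543, 2024.

[2] C. E. Bell and S. Stidham, "Individual versus social optimization in the allocation of customers to alternative servers," *Management Science*, vol. 29, 1983.

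[3] M. Haviv and T. Roughgarden, "The price of anarchy in an exponential multi-server," *Operations Research Letters*, vol. 35, 2007.

[4] T. Wu and D. Starobinski, "On the price of anarchy in unbounded delay networks," in *Proc. GameNets*, 2006.

[5] S. Stidham, "The price of anarchy for a network of queues in heavy traffic," in *Essays in Production, Project Planning and Scheduling*. Springer, 2014.

[6] R. Colini-Baldeschi, R. Cominetti, P. Mertikopoulos, and M. Scarsini, "When is selfish routing bad? The price of anarchy in light and heavy traffic," arXiv:1703.00927.

[7] R. Cominetti, V. Dose, and M. Scarsini, "The price of anarchy in routing games as a function of the demand," arXiv:1907.10101.

[8] P. Skowron and K. Rzadca, "Network delay-aware load balancing in selfish and cooperative distributed systems," arXiv:1212.0421.

[9] R. Hassin, I. Nowik, and Y. Y. Shaki, "On the price of anarchy in a single server queue with heterogenous service valuations induced by travel costs," arXiv:1610.04194.

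[10] F. Paganini and A. Ferragut, "Dynamics and optimization in spatially distributed electrical vehicle charging," arXiv:2404.01259.

[11] B. Skinner, "Price of anarchy is maximized at the percolation threshold," *Physical Review E*, vol. 91, 052126, 2015.

[12] M. Ajtai, J. Komlós, and G. Tusnády, "On optimal matchings," *Combinatorica*, vol. 4, 1984.

[13] Y. Kanoria, "Dynamic spatial matching," arXiv:2105.07329.

[14] L. Ambrosio, F. Stra, and D. Trevisan, "A PDE approach to a 2-dimensional matching problem," *Probability Theory and Related Fields*, vol. 173, 2019.

[15] V. Armegioiu, M. Goldman, F. Grotto, and D. Trevisan, "Exact asymptotics for the 2D Euclidean random matching problem," arXiv:2609.08717.

[16] Y. Imry and S.-K. Ma, "Random-field instability of the ordered state of continuous symmetry," *Physical Review Letters*, vol. 35, 1975.

[17] F. Otto, M. Palmieri, and C. Wagner, "On minimizing curves in a Brownian potential," arXiv:2503.12471.

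[18] D. Russo and J. Zou, "Controlling bias in adaptive data analysis using information theory," in *Proc. AISTATS*, 2016.

[19] M. Beckmann, C. B. McGuire, and C. B. Winsten, *Studies in the Economics of Transportation*. Yale University Press, 1956.

[20] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.

[21] E. M. Stein, *Singular Integrals and Differentiability Properties of Functions*. Princeton University Press, 1970.
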